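# On the Cost of Active Constraints for Isotropic Evolution Strategies with an Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much an evolution strategy is slowed down by $m$ constraints handled with an augmented Lagrangian. We consider non-elitist strategies with isotropic sampling and weighted recombination in dimension $n$, and linearly independent linear constraints that are active at the optimum. Without constraints, the best convergence rate on the sphere is asymptotically $K/(2n)$, where $K$ depends on the population size $\lambda$ and on the weights. We show that it becomes $K/(2(n+m))$ when the Lagrange factors are adapted from the constraint values of the mean: each constraint adds one dimension.

This is proved in two regimes. For $1\ll\lambda\ll\sqrt n$ and $K$ of order $\lambda$, this rate is optimal among all adaptation rules that learn about the objective only through the past steps and $o(\lambda)$ further bits per iteration, for almost every initial mean and multiplier. For fixed $\lambda$ and $n\to\infty$, it is optimal for the classical multiplier update with constant penalties, over all step-size rules, including idealized ones. In both regimes the classical update attains it, with an explicit penalty matrix and damping.

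*Keywords:* Augmented Lagrangian, evolution strategies, constrained optimization, convergence rate, relative entropy

## 1. Introduction

Evolution strategies (ESs) are randomized algorithms for black-box optimization. To apply them to a problem

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, one can rank the candidate solutions on an augmented Lagrangian (AL) whose parameters are adapted during the run.

Atamna, Auger and Hansen [5] analyzed such algorithms for linear constraints that are active at the optimum. They showed that, if a normalized Markov chain is stable, the mean and the Lagrange factors converge linearly at one common rate. This rate is an integral against an unknown invariant measure. In their experiments in dimension ten, nine constraints more than double the running time observed with one constraint.

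We ask whether such a slowdown is unavoidable: *what is the best possible convergence rate as a function of $m$?* On the unconstrained sphere, the answer is asymptotically $K/(2n)$, with the constant $K$ defined in (2). With constraints, one might expect $n-m$ in place of $n$, because the optimum lies in a known affine subspace of that dimension. One might also expect $n$, because the Lagrangian at the optimal multipliers is again a sphere. For isotropic ESs that adapt the Lagrange factors from the constraint values of the mean, the answer is

$$\frac{K}{2(n+m)}\,.$$

The reason is that selection has two tasks. It must move all $n$ coordinates of the mean, including the $m$ whose target values are known. It must also reveal the $m$ multipliers.

We prove three results.

- Theorem 1 bounds the rate in every dimension, for almost every initial mean and multiplier. It allows any adaptation rule that learns about $f$ only through the past steps and a finite-valued signal. This includes Algorithm 1 of [5] with its adaptive penalties. The bound is sharp when $1\ll\lambda\ll\sqrt n$, $K$ is of order $\lambda$, and the signal has $o(\lambda)$ bits.
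- Theorem 2 gives the sharp bound for a fixed population size and $n\to\infty$. It concerns the classical multiplier update with constant penalties and any step-size rule. Varying penalties add an explicit term.
- Theorem 3 attains these bounds on the sphere. It uses an idealized step-size for fixed populations and an implementable rule for large ones.

No stability assumption is made. Section 2 reviews earlier work and Section 3 defines the algorithms. Section 4 records an invariance property, Section 5 states the results, and Section 6 discusses them. The proofs are in Appendix A and the standard tools they use are in Appendix B.

### Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathrm{cond}(A)$ for the ratio of the extreme singular values of a full-rank matrix. The standard normal law on $\mathbb R^n$ is $\nu$, and $\mathcal D(Z)$ is the relative entropy of the law of $Z$ with respect to $\nu$. The order statistics of $\lambda$ independent standard normal variables are $\mathcal N_{1:\lambda}\le\dots\le\mathcal N_{\lambda:\lambda}$. The letter $C$ denotes absolute constants that may change from line to line. All maps are measurable.

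## 2. Convergence Rates of ESs: Overview and Related Work

Consider $\lambda$ candidate solutions and recombination weights $w_1\ge\dots\ge w_\mu>0$ that sum to one, with $\mu<\lambda$ and $w_i=0$ for $i>\mu$. Let

$$\mu_{\rm eff}=\frac1{\sum_i w_i^2},\qquad \bar w_i=\sqrt{\mu_{\rm eff}}\,w_i,\qquad L=-\sum_i\bar w_i\,\mathcal N_{i:\lambda},\qquad K=(EL)^2. \tag{2}$$

Then $EL>0$ and $K\le\lambda$. As $n\to\infty$, the best rate on the unconstrained sphere is $K/(2n)$ [3, 14]. Finite-dimensional estimates of the one-step gain are given in [2]. For large $\lambda$, one has $K\sim\lambda/2$ with the optimal positive weights and $K\sim\lambda/\pi$ with $\mu=\lambda/2$ equal weights. Linear convergence with an actual step-size adaptation is studied in [21, 11].

Upper bounds of order $1/n$ on the rate of comparison-based algorithms follow from counting the possible outcomes of selection [20, 10]. These bounds do not detect constraints, and their constant is not that of the sphere.

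AL methods go back to [13, 15]. They were combined with the $(1+1)$-ES in [4], and the extension to recombination and several constraints is analyzed in [5]. Quantitative analyses exist for other constraint handling techniques, such as resampling on a linear problem [9] and projection on a cone [18]. We know of no result on the optimal rate of an ES with an AL.

Several of our ideas come from elsewhere.

- The proof of Theorem 1 refines the counting argument of [20], with relative entropy replacing the number of outcomes.
- That the contraction rates of all controlled coordinates add up against one capacity is familiar from control over communication channels [19, 7].
- Quadratic Lyapunov functions with a primal-dual cross term appear in [16], and potentials that penalize a badly adapted step-size appear in [1].
- Gaussian anti-concentration is used in [11] to show that two rankings agree, as it is in our Proposition 3.

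## 3. Algorithmic Framework

### 3.1. ESs with AL Constraint Handling

Throughout, we assume:

**A1** $g(x)=Ax+b$, where $A\in\mathbb R^{m\times n}$ has rank $m$.

**A2** There are $x_{\rm opt}$ and $\gamma_{\rm opt}$ such that $g(x_{\rm opt})=0$, $f$ has a Lipschitz gradient near $x_{\rm opt}$, and $\nabla f(x_{\rm opt})+A^\top\gamma_{\rm opt}=0$.

The *constrained sphere* is the case $f(x)=\frac12\|x-c\|^2+\text{const}$. We use the AL

$$h(x,\gamma,\Omega)=f(x)+\gamma^\top g(x)+\tfrac12\,g(x)^\top\Omega\,g(x),$$

where $\Omega$ is symmetric. The AL analyzed in [5] has $\Omega=\mathrm{diag}(\omega)$.

At iteration $t$, an *AL-ES* draws independent vectors $U^1_{t+1},\dots,U^\lambda_{t+1}$ from $\nu$. It finds the permutation $\varsigma$ that sorts the values $h(X_t+\sigma_tU^i_{t+1},\gamma_t,\Omega_t)$ increasingly, with ties broken by index. It then sets

$$\xi_{t+1}=\sum_i\bar w_iU_{t+1}^{\varsigma(i)},\qquad X_{t+1}=X_t+\frac{\sigma_t}{\sqrt{\mu_{\rm eff}}}\,\xi_{t+1}. \tag{3}$$

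The parameters $\sigma_t>0$, $\gamma_t$ and $\Omega_t$ are measurable with respect to the past $\mathcal F_t$. The *classical update*, with damping $d_\gamma>0$, is

$$\gamma_{t+1}=\gamma_t+\frac1{d_\gamma}\,\Omega_t\,g(X_{t+1}). \tag{4}$$

We measure the speed of the mean, and of the primal-dual pair, by

$$\mathrm{CR}_x=\liminf_{t\to\infty}-\frac1t\ln\|X_t-x_{\rm opt}\|,$$

$$\mathrm{CR}_{x,\gamma}=\liminf_{t\to\infty}-\frac1t\ln\big(\|X_t-x_{\rm opt}\|+\|\gamma_t-\gamma_{\rm opt}\|\big).$$

Clearly $\mathrm{CR}_{x,\gamma}\le\mathrm{CR}_x$. Under the assumptions of [5, Theorem 2], both equal the rate CR of that theorem.

### 3.2. Constraint-Driven Adaptation

The update (4) never reads a value of $f$. We now define a broad class of rules that read only a limited amount of such information.

At the end of each iteration, the algorithm receives a *signal* $S_{t+1}$ from a fixed set of $M$ elements. The signal may depend arbitrarily on the problem and on the run so far. The *record* is $R_t=(\xi_1,S_1,\dots,\xi_t,S_t)$.

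**Definition 1.** An AL-ES is *constraint-driven with $M$ signals* if

$$\sigma_t=\mathcal S_t(R_t),\qquad(\gamma_t,\Omega_t)=\mathcal H_t(X_0,R_t),$$

for maps $\mathcal S_t$ and $\mathcal H_t$ that may depend on $g$ but not on $f$.

The pair $(X_0,R_t)$ determines all past means and their constraint values. Hence $M=1$ already covers cumulative step-size adaptation and the update (4), also with projection or momentum. It also covers penalties that grow when the constraint violation fails to decrease.

**Example 1.** Algorithm 1 of [5] adapts $\sigma_t$ from $\|\xi_{t+1}\|$ and uses (4). Its penalty rule involves $f$ only through the tests

$$\omega_t^i\,g_i(X_{t+1})^2<\frac{k_1}{n}\,\big|h(X_{t+1},\gamma_t,\Omega_t)-h(X_t,\gamma_t,\Omega_t)\big|,\qquad i=1,\dots,m.$$

The left-hand sides are known, and the right-hand side is common to all tests. The number of successful tests therefore determines which ones succeed. So the algorithm is constraint-driven with $M=m+1$.

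### 3.3. A Tuned AL-ES for the Constrained Sphere

The next algorithm uses (4) with constants chosen for the sphere. Its step-size rule is a form of two-point adaptation [12]: the step-size grows if twice the step just taken would still have improved $h$. A second test keeps it from becoming too small relative to the constraint values.

> **Algorithm T**
>
> 0. **input:** $f$, $g$, $\varepsilon>0$
> 1. **set** $\Omega=(AA^\top)^{-1}$, $\ d_\gamma=(n+m)/K$, $\ s^*=\sqrt{K\mu_{\rm eff}}/(n+m)$
> 2. **initialize** $X_0\in\mathbb R^n$, $\sigma_0>0$, $\gamma_0\in\mathbb R^m$
> 3. **for** $t=0,1,\dots$ perform Lines 4–6
> 4. Compute $X_{t+1}$ by (3), ranking on $h(\cdot,\gamma_t,\Omega)$.
> 5. Set $\sigma_{t+1}=e^{\varepsilon}\sigma_t$ if $h(2X_{t+1}-X_t,\gamma_t,\Omega)<h(X_t,\gamma_t,\Omega)$ or $\sigma_t<\varepsilon s^*\|\Omega^{1/2}g(X_t)\|$. Otherwise set $\sigma_{t+1}=e^{-\varepsilon}\sigma_t$.
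> 6. Compute $\gamma_{t+1}$ by (4).

Algorithm T is constraint-driven with $M=2$. The matrix $A$ can be read from $n+1$ values of $g$, and $\Omega$ is diagonal when the constraint normals are orthogonal.

## 4. Invariance to Shifts of the Multipliers

An algorithm could have the multipliers of one particular problem built in. An upper bound must therefore concern a family of problems. For $\theta\in\mathbb R^m$, let

$$f_\theta=f-\theta^\top g.$$

This function satisfies A2 with the same $x_{\rm opt}$ and with multipliers $\gamma_{\rm opt}+\theta$. Rates on $f_\theta$ refer to this pair. If $f$ is convex, $x_{\rm opt}$ solves (1) for $f_\theta$ whenever $\gamma_{\rm opt}+\theta\ge0$. If $f$ is a sphere, so is $f_\theta$.

The following property complements the three invariances established in [5].

**Proposition 1.** *For Algorithm 1 of [5] and for Algorithm T, the run on $f_\theta$ from $\gamma_0$ coincides with the run on $f$ from $\gamma_0-\theta$, up to adding $\theta$ to every $\gamma_t$.*

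Indeed, the AL of $f_\theta$ at $\gamma$ equals the AL of $f$ at $\gamma-\theta$, and (4) commutes with translations of $\gamma$. For these algorithms, a statement about almost every $\theta$ is thus a statement about almost every $\gamma_0$ on a single problem.

## 5. Analysis of the Convergence Rate

### 5.1. Upper Bound for Constraint-Driven Adaptation

We first bound how far selection can move the law of a step away from $\nu$.

**Proposition 2.** *Let $\xi=\sum_i\bar w_iU^{\varsigma(i)}$, where $U^1,\dots,U^\lambda$ are independent with law $\nu$ and are ranked on an arbitrary function. Then $\mathcal D(\xi)\le D$, where*

$$D=\begin{cases}\dfrac K2+\dfrac12+\ln\dfrac\lambda\mu&\text{if }w_1=\dots=w_\mu,\\[2mm]\dfrac K2+C\lambda^{2/3}\ln\lambda&\text{otherwise.}\end{cases}$$

The leading term cannot be improved. On a linear function, the shift of the expectation alone contributes $K/2$.

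The next result shows that the mean cannot converge quickly unless the multipliers are learned to the same accuracy. Let $\hat\gamma_t=\gamma_t+\Omega_tg(X_t)$ be the usual first-order multiplier estimate.

**Proposition 3.** *Assume A1, A2 and $m\le n-2$, and let $\rho>0$. For any AL-ES, almost surely on the event $\{\mathrm{CR}_x>\rho\}$, we have $\|\hat\gamma_t-\gamma_{\rm opt}\|\le e^{-\rho t}$ for infinitely many $t$.*

The idea is that the multiplier error would otherwise decide the ranking. The mean would then perform an unbiased walk along the constraints, and such a walk cannot converge to a prescribed point.

**Theorem 1.** *Assume A1 and A2, and consider a constraint-driven AL-ES with $M$ signals. For Lebesgue-almost every $(X_0,\theta)\in\mathbb R^n\times\mathbb R^m$, its run on $f_\theta$ satisfies*

$$\mathrm{CR}_{x,\gamma}\le\frac{D+\ln M}{n+m}\qquad\text{almost surely.}$$

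*If $m\le n-2$, the same bound holds for $\mathrm{CR}_x$.*

By Example 1 and Proposition 1, whenever [5, Theorem 2] applies to Algorithm 1 of [5], its rate is at most $(D+\ln(m+1))/(n+m)$. This holds for all dampings and all constants of the penalty rule.

### 5.2. Upper Bound for the Classical Update

For small populations, the lower-order terms of $D$ are significant. For the classical update they can be removed in high dimension, even if the step-size is chosen with knowledge of the optimum.

**Theorem 2.** *Fix $\lambda$, the weights and $\delta>0$. There is $n_0$, depending only on these, such that the following holds for $n\ge n_0$. Assume A1 and A2. Consider any AL-ES that uses (4) with positive definite penalties satisfying, for all $t$,*

$$\|\Omega_t^{-1}\Omega_{t+1}-I\|\le\vartheta,\qquad\|\Omega_{t+1}^{-1}\Omega_t-I\|\le\vartheta.$$

*Then, from every initial state,*

$$\mathrm{CR}_{x,\gamma}\le(1+\delta)\frac K{2(n+m)}+3\,\mathrm{cond}(A)\,\vartheta\qquad\text{almost surely.}$$

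*If $m\le n-2$, the same bound holds for $\mathrm{CR}_x$.*

Constant penalties have $\vartheta=0$. The parameter setting of [5] has $\vartheta=2^{1/(5n)}-1\approx0.14/n$.

### 5.3. Attaining the Bounds

**Theorem 3.** *Consider the constrained sphere, with any $0\le m\le n$. There are absolute constants $C$ and $\varepsilon_0>0$ for which the following hold.*

*(i) Let $2\lambda\le\sqrt n$. In Algorithm T, use the idealized step-size $\sigma_t=s^*\|\nabla_xh(X_t,\gamma_t,\Omega)\|$. From every initial state where this gradient is nonzero,*

$$\mathrm{CR}_{x,\gamma}\ge\Big(1-\frac{C\lambda}{\sqrt n}\Big)\frac K{2(n+m)}\qquad\text{almost surely.}$$

*(ii) Let $\varepsilon\le\varepsilon_0$ and $K^{-1/2}+2\lambda/\sqrt n\le\varepsilon^3$. From every initial state, Algorithm T itself satisfies*

$$\mathrm{CR}_{x,\gamma}\ge(1-C\varepsilon)\frac K{2(n+m)}\qquad\text{almost surely.}$$

Theorems 2 and 3 rest on the same quadratic form. For Algorithm T with orthonormal constraints, it is

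$$Q=\|x-x_{\rm opt}\|^2+\|g(x)+\gamma-\gamma_{\rm opt}\|^2.$$

With $\kappa=K/(n+m)$, one iteration changes it on average by approximately

$$-\kappa\,Q+\kappa\,\big(\sigma/s^*-\|\nabla_xh\|\big)^2.$$

The square is nonnegative, which leads to the upper bound. It vanishes at the right step-size, which leads to attainment.

Theorems 2 and 3(i) settle the case of fixed $\lambda$ with the classical update and constant penalties. For growing $\lambda$, we obtain the optimum over all constraint-driven rules.

**Corollary 1.** *Consider constrained spheres with $n\to\infty$ and arbitrary $m\le n$. Suppose that $\lambda\to\infty$, $\lambda=o(\sqrt n)$, $\liminf K/\lambda>0$, $M\ge2$ and $\ln M=o(\lambda)$. Let $\mathrm{CR}^*$ be the supremum of all $\rho$ such that some constraint-driven AL-ES with $M$ signals has $\mathrm{CR}_{x,\gamma}\ge\rho$ almost surely, for a set of $(X_0,\theta)$ of positive measure. Then*

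$$\mathrm{CR}^*=(1+o(1))\,\frac K{2(n+m)}.$$

*If $m\le n-2$, this remains true with $\mathrm{CR}_x$ in the definition.*

Indeed, $D+\ln M=(1+o(1))K/2$ in Theorem 1, and Theorem 3(ii) applies with $\varepsilon=(K^{-1/2}+2\lambda/\sqrt n)^{1/3}\to0$.

## 6. Discussion

In the two regimes studied, an optimally tuned AL-ES solves the sphere with $m$ active constraints at the speed of an unconstrained ES in dimension $n+m$. The unavoidable slowdown is the factor $1+m/n$. It never exceeds two, and with a full penalty matrix it does not depend on the angles between the constraints. In the regime of Corollary 1, no constraint-driven rule improves on the classical update to leading order.

Theorem 1 needs both its restriction to almost every $\theta$ and its limit on the information about $f$. With $\gamma_t=\gamma_{\rm opt}$ and $\Omega_t=0$, the AL is an unconstrained sphere, and the rate $K/(2n)$ is reached for that one value of $\theta$. An algorithm with free access to $f$-values could compute $\gamma_{\rm opt}$ on the sphere from $n+1$ of them. Theorem 1 also quantifies what must be read from $f$. In the regime of Corollary 1, keeping the unconstrained rate requires $\ln M\ge(m/n-o(1))K/2$.

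The experiments in [5] use $n=\lambda=10$, for which the optimal positive weights give $K\approx3.96$. Our damping $(n+m)/K$ then ranges from $2.8$ at $m=1$ to $4.8$ at $m=9$, while [5] uses $5$. The predicted slowdown between these two cases is $19/11\approx1.7$. This comparison is only indicative, since the dimension is small, the constraints are not orthogonal, and the runs include an adaptation phase.

We have not shown that the adaptive penalty rule of [5] attains the optimal rate. The constants of Theorem 3(ii) are not meant for practical population sizes. Covariance matrix adaptation, elitist selection and repair of the mean are outside our framework, and the optimal rate on ill-conditioned quadratics remains open.

## Appendix A. Proofs

For each fixed permutation $\pi$, the vector $\sum_i\bar w_iU^{\pi(i)}$ has law $\nu$. Hence, whatever the ranking, $\xi$ has a density at most $\lambda!$ with respect to $\nu$. We use this fact repeatedly.

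### A.1. Proof of Proposition 2

By exchangeability, breaking ties by index or at random gives the same law to the ranked sample. Using the randomized distribution function of the ranked values, we may thus assume that the ranking sorts $V_1,\dots,V_\lambda$, where the pairs $(U^i,V_i)$ are i.i.d. and $V_i$ is uniform on $[0,1]$.

*Equal weights.* Condition on the order statistic $P=V_{\mu+1:\lambda}$. The $\mu$ selected vectors, taken in random order, are then independent copies of a vector $Z$ whose density with respect to $\nu$ is at most $1/P$. Hence $\mathcal D(Z)\le\ln(1/P)$.

Among such densities, $\|EZ\|$ is largest for $\nu$ conditioned on a half-space of measure $P$. Call this largest value $c(P)$. By (B.1) and convexity of relative entropy,

$$\mathcal D(\xi)\le\frac\mu2\,E\,c(P)^2+E\ln\frac1P.$$

The variable $P$ has law $\mathrm{Beta}(\mu+1,\lambda-\mu)$, so $E\ln(1/P)=\sum_{j=\mu+1}^\lambda1/j\le\ln(\lambda/\mu)$. This law does not depend on the ranking function. For a linear ranking function, $\sqrt\mu\,c(P)=E[L\mid P]$. Therefore $\mu\,E\,c(P)^2\le EL^2\le K+1$ by (B.2), which proves the first bound.

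*General weights.* Cut $[0,1]$ into $\ell=\lceil\lambda^{1/3}\rceil$ equal intervals. Condition on the vector $k=(k_1,\dots,k_\ell)$ that counts the $V_i$ in each interval. The ranked samples of different intervals are then independent, and they occupy fixed ranks. Those of interval $j$ have a joint density at most $k_j!\,\ell^{k_j}\le(\lambda\ell)^{k_j}$ with respect to $\nu^{\otimes k_j}$.

Write $\xi=\sum_jc_jZ_j$, where $c_jZ_j$ is the contribution of interval $j$ and $c_j^2$ is the sum of the $\bar w_i^2$ over its ranks. Terms with $c_j=0$ are omitted. The linear map defining $Z_j$ sends $\nu^{\otimes k_j}$ to $\nu$, so $Z_j$ has density at most $(\lambda\ell)^{k_j}$. With $\bar\xi_k=E[\xi\mid k]$, inequality (B.1) and convexity give

$$\mathcal D(\xi)\le\tfrac12E\|\bar\xi_k\|^2+\ln(\lambda\ell)\,E\max_jk_j.$$

Since $\sum_j\mathrm{Var}\,k_j\le\lambda$, we have $E\max_jk_j\le\lambda/\ell+\sqrt\lambda$.

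Fix a value of $k$, of probability $p_k$, and a unit vector $v$ with $v^\top\bar\xi_k=\|\bar\xi_k\|$. We have $v^\top\xi\le\max_\pi\sum_i\bar w_iv^\top U^{\pi(i)}$, and this maximum has the law of $L$. By Jensen's inequality and (B.2),

$$p_k\exp\big(s(\|\bar\xi_k\|-\sqrt K)\big)\le e^{s^2/2}\qquad\text{for all }s\ge0.$$

Thus $\|\bar\xi_k\|\le\sqrt K+\sqrt{2\ln(1/p_k)}$. The entropy of $k$ is at most $\ell\ln(\lambda+1)$, so

$$E\|\bar\xi_k\|^2\le\Big(\sqrt K+\sqrt{2\ell\ln(\lambda+1)}\Big)^2.$$

Since $K\le\lambda$, the second bound follows. ∎

### A.2. Proof of Proposition 3

Fix $\rho'>\rho$. Let $\mathcal A$ be the event that $\mathrm{CR}_x>\rho'$ and that $\|\hat\gamma_t-\gamma_{\rm opt}\|>e^{-\rho t}$ for all large $t$. It suffices to show that $\Pr(\mathcal A)=0$ and to take a union over rational $\rho'$.

By the Borel–Cantelli lemma, almost surely $\max_i\|U^i_{t+1}\|\le t$ and $\|\xi_{t+1}\|\ge t^{-2}$ for all large $t$. On $\mathcal A$, equation (3) then shows that $\sigma_t$ also decays at a rate larger than $\rho'$.

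Let $\mathcal L=f+\gamma_{\rm opt}^\top g$, so that $\nabla\mathcal L(x_{\rm opt})=0$. We have

$$\frac{h(X_t+\sigma_tu,\gamma_t,\Omega_t)-h(X_t,\gamma_t,\Omega_t)}{\sigma_t}=q_t(u)+\frac{\mathcal L(X_t+\sigma_tu)-\mathcal L(X_t)}{\sigma_t},$$

where

$$q_t(u)=(\hat\gamma_t-\gamma_{\rm opt})^\top Au+\tfrac{\sigma_t}2(Au)^\top\Omega_tAu.$$

Near $x_{\rm opt}$, the last fraction is $O\big(\|u\|(\|X_t-x_{\rm opt}\|+\sigma_t\|u\|)\big)$ by A2. On $\mathcal A$, its absolute value is therefore eventually at most $e^{-\rho't}$ at every sampled $u$.

The linear and quadratic parts of $q_t$ are uncorrelated under $\nu$. Its variance is thus at least $\|A^\top(\hat\gamma_t-\gamma_{\rm opt})\|^2$. Suppose that $\|\hat\gamma_t-\gamma_{\rm opt}\|>e^{-\rho t}$. By A1 and (B.3), the conditional probability that two of the values $q_t(U^i_{t+1})$ lie within $2e^{-\rho't}$ of each other is $O(e^{-(\rho'-\rho)t/2})$. This is summable. Almost surely on $\mathcal A$, the rankings on $h$ and on $q_t$ therefore eventually agree.

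Let $\Pi$ be the orthogonal projection onto $\ker A$. For every $t$, let $\pi_t$ be the ranking on $q_t$, and put $\zeta_{t+1}=\sum_i\bar w_i\Pi U_{t+1}^{\pi_t(i)}$. Given $\mathcal F_t$, the permutation $\pi_t$ depends only on the vectors $AU^i_{t+1}$, which are independent of the vectors $\Pi U^i_{t+1}$. So $\zeta_{t+1}$ is standard normal on $\ker A$ and independent of $\mathcal F_t$.

For integers $T,J\ge1$ and $t\ge T$, define

$$Z_t=\Pi(X_T-x_{\rm opt})+\sum_{s=T}^{t-1}\mathbf 1\{\sigma_T^2+\dots+\sigma_s^2\le J\}\,\frac{\sigma_s\zeta_{s+1}}{\sqrt{\mu_{\rm eff}}}.$$

Almost surely on $\mathcal A$, some pair $(T,J)$ gives $Z_t=\Pi(X_t-x_{\rm opt})$ for all $t\ge T$, and so $Z_t\to0$.

Now fix $(T,J)$ and condition on $\mathcal F_T$. Almost surely $Z_T\ne0$, because $\xi_T$ has a conditional density. The sequence $Z_t$ is bounded in $L^2$. Since $\dim\ker A\ge2$, the function $\ln\|\cdot\|$ is subharmonic on $\ker A$. Hence $\ln\|Z_t\|$ is a submartingale whose positive part is bounded in $L^1$. It converges almost surely to a finite limit, so $Z_t\to0$ has probability zero. ∎

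### A.3. Proof of Theorem 1

Fix $\rho>(D+\ln M)/(n+m)$, and choose $D'>D$ with $D'+\ln M<(n+m)\rho$. Let $\tilde\gamma_t$ stand for either $\gamma_t$ or $\hat\gamma_t$. In both cases it is a function of $(X_0,R_t)$ that does not involve $\theta$. Consider the condition

$$\|X_T-x_{\rm opt}\|\le e^{-\rho T}\quad\text{and}\quad\|\tilde\gamma_T-\gamma_{\rm opt}-\theta\|\le e^{-\rho T}. \tag{A.1}$$

We show that, for almost every $(X_0,\theta)$, it almost surely holds for only finitely many $T$.

Fix $(X_0,\theta)$. The function on which the samples of iteration $t$ are ranked is determined by $R_t$. So is the conditional density $p_t$ of $\xi_{t+1}$ with respect to $\nu$. By Proposition 2, $E[\ln p_t(\xi_{t+1})\mid\mathcal F_t]\le D$. Since $p_t\le\lambda!$, the conditional second moment $\int p_t\ln^2p_t\,d\nu$ is at most $1+\ln^2(\lambda!)$. By (B.4), almost surely

$$\Lambda_T:=\prod_{t<T}p_t(\xi_{t+1})\le e^{D'T}\quad\text{for all large }T. \tag{A.2}$$

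Let $\nu_T$ be the measure on records of length $T$ that is the product of $\nu$ for each step and of counting measure for each signal. Its total mass is $M^T$. Each signal has conditional probability at most one, so the law of $R_T$ has density at most $\Lambda_T$ with respect to $\nu_T$. Therefore

$$\Pr\big(\text{(A.1) holds and }\Lambda_T\le e^{D'T}\big)\le b_T(X_0,\theta):=e^{D'T}\,\nu_T\{R:\text{(A.1) holds}\}.$$

Now fix a record $R$. The displacement $X_T-X_0$ depends only on $R$, so the first inequality in (A.1) confines $X_0$ to a ball of radius $e^{-\rho T}$ in $\mathbb R^n$. Given $X_0$, the second confines $\theta$ to a ball of the same radius in $\mathbb R^m$. By Tonelli's theorem,

$$\iint b_T\,d\theta\,dX_0=O\big(e^{D'T}M^Te^{-(n+m)\rho T}\big).$$

This is summable, so $\sum_Tb_T<\infty$ for almost every $(X_0,\theta)$. The Borel–Cantelli lemma and (A.2) prove the claim about (A.1).

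With $\tilde\gamma=\gamma$, the claim gives $\mathrm{CR}_{x,\gamma}\le\rho$. With $\tilde\gamma=\hat\gamma$ and Proposition 3 applied to $f_\theta$, it gives $\mathrm{CR}_x\le\rho$ when $m\le n-2$. Let $\rho$ decrease to the stated bound along a sequence. ∎

### A.4. One Iteration of the Classical Update

This subsection prepares the proofs of Theorems 2 and 3. Put $N=n+m$, $\kappa=K/N$ and $\eta_0=2\lambda/\sqrt n$. We assume $\eta_0\le1$, and note that $\sqrt\kappa\le\eta_0$.

Let $B=(AA^\top)^{1/2}$. The rows of $B^{-1}A$ are orthonormal. We can therefore choose orthonormal coordinates $x-x_{\rm opt}=(z,y)\in\mathbb R^{n-m}\times\mathbb R^m$ in which $g(x)=By$. Define

$$v_t=d_\gamma B^{-1}\Omega_t^{-1}(\gamma_t-\gamma_{\rm opt}),\qquad u_t=y_t+\kappa v_t,\qquad Q_t=\|z_t\|^2+\|y_t\|^2+\|u_t\|^2.$$

The update (4) becomes

$$v_t+y_{t+1}=B^{-1}\Omega_t^{-1}\Omega_{t+1}B\,v_{t+1}. \tag{A.3}$$

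We now fix $t$ and drop it from the notation. Expectations and $L^p$ norms are conditional on $\mathcal F_t$. Let

$$G=(z,\,y+u),\qquad H=\mathrm{diag}(I_{n-m},\,2I_m).$$

Then

$$\mathrm{tr}H=N,\qquad\mathrm{tr}H^2\le2N,\qquad\|G\|^2=Q+2y^\top u\le2Q,\qquad G^\top H^{-1}G\le Q.$$

With $s^*$ as in Algorithm T, put

$$\tau=\sigma/s^*,\qquad\alpha=-G^\top\xi/\sqrt K,\qquad\beta=\xi^\top H\xi/N.$$

The step of the mean is $\Delta=\tau\sqrt K\,\xi/N$, and $\|\Delta\|^2\le\kappa\tau^2\beta$.

This step changes $(y,u)$ to $(y',u')=(y+\Delta_y,u+\Delta_y)$, and $Q$ to a value $Q'$. With the penalty held fixed, (4) then changes $u'$ to $u^+=u'+\kappa y'$, and $Q'$ to a value $Q^+$. For constant penalties, $Q^+=Q_{t+1}$.

**Lemma 1.** *We have $Q'=Q+\kappa(\tau^2\beta-2\tau\alpha)$ and $Q^+\ge(1-\kappa)Q'$. Moreover,*

$$Q^+=(1-\kappa)Q+\kappa\big(\|G\|^2-2\tau\alpha+\tau^2\beta\big)+\mathcal E,\qquad|\mathcal E|\le6\kappa^{3/2}(Q+\tau^2\beta).$$

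*Proof.* Expanding the squares gives

$$Q'=Q+2G^\top\Delta+\Delta^\top H\Delta,\qquad Q^+=Q'+2\kappa\,y'^\top u'+\kappa^2\|y'\|^2.$$

The first two claims follow, since $2|y'^\top u'|\le Q'$. Using $2y^\top u=\|G\|^2-Q$, we obtain the third with

$$\mathcal E=2\kappa(y+u)^\top\Delta_y+2\kappa\|\Delta_y\|^2+\kappa^2\|y'\|^2.$$

Thus $|\mathcal E|\le4\kappa(\sqrt Q\|\Delta\|+\|\Delta\|^2+\kappa Q)$. Inserting $\|\Delta\|^2\le\kappa\tau^2\beta$ gives the bound. ∎

Let $\hat G=G/\|G\|$, or any unit vector if $G=0$. We realize the variable $L$ of (2) as $L=\max_\pi\big(-\sum_i\bar w_i\hat G^\top U^{\pi(i)}\big)$.

**Lemma 2.** *(a) For any ranking, $\|\beta-1\|_{L^2}\le\eta_0$ and $\alpha\le\|G\|L/\sqrt K$.*

*(b) On the constrained sphere, with $\Omega$ and $d_\gamma$ as in Algorithm T,*

$$\big\|\alpha-\|G\|L/\sqrt K\big\|_{L^2}\le\eta_0\tau.$$

*Proof.* (a) The bound on $\alpha$ holds by definition of $L$. Since $\sum_i\bar w_i^2=1$, the quantity $|\beta-1|$ is at most the Frobenius norm of the matrix $\big((U^i)^\top HU^j/N-\delta_{ij}\big)_{i,j}$. The expected square of that norm is $\lambda(\lambda+1)\,\mathrm{tr}H^2/N^2\le\eta_0^2$.

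(b) Here $\kappa v=B(\gamma-\gamma_{\rm opt})$ and

$$h=f(x_{\rm opt})+\tfrac12\|z\|^2+\|y\|^2+\kappa v^\top y.$$

So $G$ and $H$ are the gradient and Hessian of $h$ at the mean. The samples are ranked on $G^\top U^i+\sigma W_i$, where $W_i=\big((U^i)^\top HU^i-N\big)/2$.

By the rearrangement inequality, $\varsigma$ minimizes $\sum_i\bar w_i(G^\top U^{\pi(i)}+\sigma W_{\pi(i)})$ over $\pi$. For every $\pi$, the second part of this sum is at most $\sigma\|W\|$ in absolute value. Hence $\big|G^\top\xi+\|G\|L\big|\le2\sigma\|W\|$. We conclude with $E\|W\|^2=\lambda\,\mathrm{tr}H^2/2\le\lambda N$ and $\sigma/\sqrt K\le\tau\sqrt\lambda/N$. ∎

### A.5. Proof of Theorem 2

In the one-step estimates below, the constants in $O(\cdot)$ depend only on $\lambda$ and the weights, and also on $J$ where indicated. Note that $K/(2n)\le\kappa\le K/n$. Almost surely $Q_t>0$ for all $t\ge1$.

Let $\iota=1-Q/Q^+$, so that $\iota\le\ln(Q^+/Q)$. We claim that, for large $n$ and uniformly in the state and in $\tau$,

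$$E\iota\ge-(1+\delta)\kappa. \tag{A.4}$$

*A bound valid for all $\tau$.* Let $\phi$ be the angle between $H^{-1/2}\hat G$ and $H^{1/2}\xi$, and let $Y=\cot^2\phi$. Minimizing over the length of the step gives

$$Q'\ge Q-\frac{(G^\top\xi)^2}{\xi^\top H\xi}\ge Q\sin^2\phi=\frac Q{1+Y}.$$

If $\xi$ had law $\nu$, then $Y$ would be the square of a centered normal variable of variance at most $2$, divided by a variable that stochastically dominates $\chi^2_{n-1}$. The Cauchy–Schwarz inequality and the density bound $\lambda!$ therefore give $\|Y\|_{L^2}=O(1/n)$ for $n\ge10$. By Lemma 1,

$$1\ge\iota\ge-\frac{\kappa+Y\,\mathbf 1\{Q'<Q\}}{1-\kappa}. \tag{A.5}$$

In particular, $\iota$ has a bounded second moment. Now fix $J\ge1$.

*Case $\tau>J\sqrt Q$.* The event $Q'<Q$ means $\tau\beta<2\alpha$. By Lemma 2(a), it implies $J\beta<2\sqrt2\,L/\sqrt K$. Then $\beta<1/2$ or $L>J\sqrt{K/32}$, which has probability $O(1/n+1/J^2)$. By (A.5) and the Cauchy–Schwarz inequality,

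$$E\iota\ge-\kappa\big(1+O(n^{-1/2}+J^{-1})\big).$$

*Case $\tau\le J\sqrt Q$.* Let $a=Q^+/Q-1$. Lemma 2(a) gives $E\alpha\le\|G\|$ and $|E\beta-1|\le\eta_0$. By Lemma 1,

$$Ea\ge-\kappa+\kappa\frac{(\tau-\|G\|)^2}Q-O_J(n^{-3/2})\ge-\kappa-O_J(n^{-3/2}).$$

The variables $\alpha/\sqrt Q$ and $\beta$ have bounded fourth moments, by the density bound. So $\|a\|_{L^4}=O_J(1/n)$. Moreover,

$$\iota=a-\frac{a^2}{1+a}\ge a-a^2\,\frac{1+Y}{1-\kappa}.$$

Hence $E\iota\ge-\kappa-O_J(n^{-3/2})$. Choosing first $J$ and then $n_0$ large proves (A.4).

*Change of the penalty.* By (A.3),

$$\|u^+-u_{t+1}\|\le\mathrm{cond}(A)\,\vartheta\,\|\kappa v_{t+1}\|\le\mathrm{cond}(A)\,\vartheta\sqrt{2Q_{t+1}}.$$

So $\sqrt{Q^+}\le(1+\sqrt2\,\mathrm{cond}(A)\vartheta)\sqrt{Q_{t+1}}$. Together with (A.4) and (B.4), this gives almost surely

$$\liminf_{t\to\infty}\frac1t\ln\sqrt{Q_t}\ge-(1+\delta)\frac\kappa2-\sqrt2\,\mathrm{cond}(A)\,\vartheta. \tag{A.6}$$

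We have $\|\Omega_t^{-1}\|\le e^{\vartheta t}\|\Omega_0^{-1}\|$ and

$$\Omega_t^{-1}(\gamma_t-\gamma_{\rm opt})=\Omega_t^{-1}(\hat\gamma_t-\gamma_{\rm opt})-g(X_t).$$

Thus, both for $\tilde\gamma=\gamma$ and for $\tilde\gamma=\hat\gamma$, there is a constant $c_0$ independent of $t$ with

$$\sqrt{Q_t}\le c_0\,e^{\vartheta t}\big(\|X_t-x_{\rm opt}\|+\|\tilde\gamma_t-\gamma_{\rm opt}\|\big).$$

Since $1+\sqrt2\,\mathrm{cond}(A)\le3\,\mathrm{cond}(A)$, the first choice and (A.6) give the bound on $\mathrm{CR}_{x,\gamma}$. The second choice, (A.6) and Proposition 3 give the bound on $\mathrm{CR}_x$. ∎

### A.6. Proof of Theorem 3

Lemma 2 gives $E\alpha\ge\|G\|-\eta_0\tau$ and $E\beta\le1+\eta_0$. By Lemma 1,

$$EQ^+\le(1-\kappa)Q+\kappa(\tau-\|G\|)^2+C\kappa\eta_0(Q+\tau^2). \tag{A.7}$$

The quantity $\sqrt Q$ is a fixed norm of $(X-x_{\rm opt},\gamma-\gamma_{\rm opt})$. By Markov's inequality and the Borel–Cantelli lemma, a bound $O(e^{-2\rho t})$ on the unconditional expectation of $Q_t$ therefore implies $\mathrm{CR}_{x,\gamma}\ge\rho$ almost surely.

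*Part (i).* Here $\tau=\|G\|\le\sqrt{2Q}$. So (A.7) gives $EQ^+\le(1-\kappa+C\eta_0\kappa)Q$, and the claim follows.

*Part (ii).* Let $\eta=K^{-1/2}+\eta_0\le\varepsilon^3$, where $\varepsilon\le\varepsilon_0\le1$. Define a target $r$ for $\tau$, and a measure of the distance to it, by

$$r=\max(\|G\|,\varepsilon\|y\|),\qquad\Psi=\Psi(\tau,r)=(\tau-r^2/\tau)^2.$$

We use the elementary relations

$$r^2\le2Q,\qquad Q\le2\|G\|^2+3\|y\|^2\le5r^2/\varepsilon^2,\qquad0\le r-\|G\|\le\varepsilon\sqrt Q,$$

$$(\tau-r)^2\le\Psi,\qquad(\tau+r^2/\tau)^2=\Psi+4r^2.$$

They give $(\tau-\|G\|)^2\le2\Psi+2\varepsilon^2Q$ and $\tau^2\le2\Psi+4Q$. For small $\varepsilon_0$, inequality (A.7) becomes

$$EQ^+\le(1-\kappa+C\varepsilon^2\kappa)Q+3\kappa\Psi. \tag{A.8}$$

It remains to control $\Psi$. Let $\tau^+$, $r^+$ and $\Psi^+$ be the values at time $t+1$.

*Step 1: the change of $\tau$.* We have $h(X+2\Delta)-h(X)=2\kappa\tau(\tau\beta-\alpha)$. So the step-size grows exactly when $\tau\beta<\alpha$ or $\tau<\varepsilon\|y\|$. By Lemma 2 and (B.2),

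$$\big\|(\tau\beta-\alpha)-(\tau-\|G\|)\big\|_{L^2}\le2\eta(\tau+\|G\|).$$

Suppose that $\tau$ and $\|G\|$ differ by a factor of at least $e^\varepsilon$. Then $|\tau-\|G\||\ge\frac\varepsilon3(\tau+\|G\|)$. By Chebyshev's inequality, $\tau\beta-\alpha$ has the sign of $\tau-\|G\|$, except with probability at most $36\eta^2/\varepsilon^2$. We distinguish three cases.

- If $\tau\ge e^\varepsilon r$, the second test fails. Outside the exceptional event the first fails too, and $\tau^+=e^{-\varepsilon}\tau\ge r$. Then $\Psi(\tau^+,r)\le e^{-2\varepsilon}\Psi$.
- If $\tau\le e^{-\varepsilon}r$, then either $r=\varepsilon\|y\|$ and the second test succeeds, or $r=\|G\|$ and the first succeeds outside the exceptional event. Then $\tau^+=e^\varepsilon\tau\le r$, and again $\Psi(\tau^+,r)\le e^{-2\varepsilon}\Psi$.
- Otherwise, $\Psi(\tau^+,r)\le4r^2\sinh^2(2\varepsilon)\le C\varepsilon^2Q$.

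On the exceptional event we use $\Psi(\tau^+,r)\le e^2(\tau+r^2/\tau)^2\le C(\Psi+Q)$. Altogether,

$$E\,\Psi(\tau^+,r)\le e^{-2\varepsilon}\Psi+C\varepsilon^2Q+C(\eta/\varepsilon)^2(\Psi+Q). \tag{A.9}$$

*Step 2: the change of $r$.* In one iteration, $G$ changes by $H\Delta+(0,\kappa y')$ and $y$ changes by $\Delta_y$. Hence $|r^+-r|\le C(\|\Delta\|+\kappa\sqrt Q)$. Since $\|\Delta\|^2\le\kappa\tau^2\beta$ and $\|\beta\|_{L^2}\le2$,

$$\|r^+-r\|_{L^4}\le C\eta(\tau+\sqrt Q)\le C(\eta/\varepsilon)(\tau+r).$$

Furthermore, $\big|\sqrt{\Psi^+}-\sqrt{\Psi(\tau^+,r)}\big|\le|(r^+)^2-r^2|/\tau^+$. The $L^2$ norm of the right-hand side is at most

$$C\,\frac\eta\varepsilon\,\frac{(\tau+r)^2}\tau\le C\,\frac\eta\varepsilon\Big(\tau+\frac{r^2}\tau\Big)\le C\,\frac\eta\varepsilon\sqrt{\Psi+Q}.$$

We combine this with (A.9), using $(a+b)^2\le(1+\varepsilon/2)a^2+(1+2/\varepsilon)b^2$. For small $\varepsilon_0$ we obtain

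$$E\Psi^+\le e^{-3\varepsilon/2}\Psi+C\varepsilon^2Q+C\frac{\eta^2}{\varepsilon^3}(\Psi+Q)\le(1-\varepsilon)\Psi+C\varepsilon^2Q. \tag{A.10}$$

*Step 3: conclusion.* Let $\mathcal V=Q+(4\kappa/\varepsilon)\Psi$. By (A.8) and (A.10),

$$E\mathcal V^+\le(1-\kappa+C\varepsilon\kappa)Q+\Big(1-\frac\varepsilon4\Big)\frac{4\kappa}\varepsilon\Psi.$$

Since $\kappa\le\eta^2\le\varepsilon/4$, the right-hand side is at most $(1-(1-C\varepsilon)\kappa)\mathcal V$. The expectation of $Q_t$ is therefore at most $e^{-(1-C\varepsilon)\kappa t}\mathcal V_0$, which proves (ii). ∎

## Appendix B. Standard Results Used in the Proofs

*Relative entropy of sums.* Let $Z_j$ be independent vectors with bounded densities with respect to $\nu$, and let $\sum_jc_j^2=1$. The Shannon–Stam inequality (see [17]) states that the differential entropy of $\sum_jc_jZ_j$ is at least the $c_j^2$-weighted average of those of the $Z_j$. For centered vectors, this is equivalent to $\mathcal D(\sum_jc_jZ_j)\le\sum_jc_j^2\mathcal D(Z_j)$. Since $\mathcal D(Z)=\frac12\|EZ\|^2+\mathcal D(Z-EZ)$, it follows in general that

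$$\mathcal D\Big(\sum_jc_jZ_j\Big)\le\frac12\Big\|E\sum_jc_jZ_j\Big\|^2+\max_j\mathcal D(Z_j). \tag{B.1}$$

*Gaussian concentration.* The variable $L$ is a maximum of linear forms of norm one in $\lambda$ independent standard normal variables, so it is a 1-Lipschitz function of them. The Gaussian Poincaré and concentration inequalities [6] give

$$\mathrm{Var}\,L\le1,\qquad E\,e^{s(L-\sqrt K)}\le e^{s^2/2}\quad(s\in\mathbb R). \tag{B.2}$$

*Anti-concentration.* If $q$ is a nonzero polynomial of degree at most two in a standard normal vector, then by [8]

$$\Pr\big(|q|\le s\,(Eq^2)^{1/2}\big)\le C\sqrt s\qquad(s>0). \tag{B.3}$$

*Law of large numbers for martingales.* If $Y_t$ is adapted to $(\mathcal F_t)$ and $\sup_tEY_t^2<\infty$, then

$$\frac1T\sum_{t<T}\big(Y_{t+1}-E[Y_{t+1}\mid\mathcal F_t]\big)\to0\quad\text{almost surely.} \tag{B.4}$$
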